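# The Limits of Evidence-dependent Sensitivity Bounds: A Universal Seven-state Model

Claude

*Autonomous unpublished manuscript*

## Abstract

For a parameter that occurs once in a probabilistic network, the probability of the evidence confines the sensitivity function to a band between two hyperbolas. We determine how far such bounds can be carried when the parameter is used repeatedly, as in a dynamic network, under proportional co-variation. We construct a single hidden Markov model, with seven states and nine observation symbols, that is universal: for any polynomials $P,Q$ with rational coefficients and $0<P<Q$ on $(0,1)$, some observation sequence has a probability proportional to $Q$ and yields the sensitivity function $P/Q$. The zeros of $Q$ by themselves therefore bound nothing. When the number $n$ of uses of the parameter is also given, we establish bounding functions, which the same model attains for all rational data. If the zeros keep an angle $\theta$ from the unit interval, the sensitivity value at a given point is $O(\sqrt{n/\theta})$; for integer $\pi/\theta$ we find the best leading constant as $n\theta\to\infty$. In our model, $T$ observations whose probability does not depend on the parameter at all can produce a sensitivity value of order $\sqrt{T/\log T}$, against an upper bound of order $\sqrt T$.

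## 1 INTRODUCTION

The numbers in a probabilistic network are rarely known exactly, and a *sensitivity analysis* serves to find out which of them matter. For a parameter $x$ and an output probability $\Pr(a\mid e)$, the analysis yields a *sensitivity function* that gives the output in terms of $x$. In an ordinary network this function is a quotient of linear functions [6]. In a dynamic network the parameter returns at every time step, and the function becomes a quotient of polynomials whose degree grows with the horizon [5, 8, 12].

Much can be said about a sensitivity function without computing it. The original value $x_0$ of the parameter and the original value $p_0$ of the output already bound the function and its slope [4, 13]. Renooij and Van der Gaag [14] tightened these bounds by using the zero $s$ of $\Pr(e)$, viewed as a function of $x$. This zero is the function's vertical asymptote, and it is the same for all outputs. Their analysis concerns a parameter that occurs once. For a parameter that occurs $T$ times, adding up the bound of [4] over the occurrences gives a bound on the slope that is linear in $T$ and ignores the evidence.

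In this paper, we determine what the evidence-dependent approach can achieve for a repeated parameter. Our main result is an example. We construct one small, time-invariant hidden Markov model in which the choice of observations produces every numerator and denominator with rational coefficients that any network can produce, up to a common constant factor. Even complete knowledge of this model therefore gives no bound in terms of $x_0$, $p_0$ and the zeros of $\Pr(e)$. Bounds do exist once we also know how often the parameter is used. We derive these, and the example shows that they are optimal. They reduce to the bounds of [14] for a single use. They replace the linear growth of the slope by square-root growth whenever the zeros stay at a fixed angle from the unit interval.

Several earlier ideas enter our arguments. The bounding functions come from the Neyman–Pearson lemma [11]. Mossel and Peres [10] used Pólya's theorem to simulate rational functions of a coin's bias by finite automata. Their automaton depends on the function, whereas our model is fixed and the probability of its evidence is prescribed as well. Evaluating polynomials by linear operations on a few registers is familiar from Ben-Or and Cleve [2], and Brulé [3] showed that dynamic networks with continuous variables can perform arbitrary computations. Our bound on the slope uses a reflection argument and a central limit theorem of Michelen and Sahasrabudhe [9]. Variance estimates of the same order as ours follow from the work of Alimohammadi et al. [1] on zero-free sectors; we need the exact constant, and prove it below.

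Section 2 introduces our notation. Section 3 extends the evidence-dependent bounds to repeated parameters. Section 4 constructs the model and derives the matching lower bounds. Section 5 concludes and states what remains open.

## 2 SENSITIVITY FUNCTIONS FOR REPEATED PARAMETERS

We consider a network of discrete variables in which a distribution $p(B\mid\mathbf u)$ may be shared by several probability tables. The parameter under study is $x=p(b\mid\mathbf u)$, with original value $x_0\in(0,1)$. It is varied in all copies at once, and the other entries of the distribution are co-varied proportionally. For an output $a$ and evidence $e$ of positive probability, we write

$$P(x)=\Pr(a,e),\qquad Q(x)=\Pr(e),\qquad f(x)=P(x)/Q(x).$$

We assume that $p_0=f(x_0)\in(0,1)$. The *sensitivity value* is $|f'(x_0)|$.

The probability of a complete configuration of the network is a product of table entries. Each factor taken from a copy of $p(B\mid\mathbf u)$ is called a *use* of the parameter. The *multiplicity* of $x$ under $e$ is the largest number of uses in a configuration that has positive probability and agrees with $e$. It does not depend on the output. It is at most 1 in an ordinary network, and at most $T$ in a dynamic network with $T$ steps.

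Suppose that the multiplicity is at most $n$. Each configuration then contributes a non-negative multiple of $x^k(1-x)^l$, with $k+l\le n$. Multiplying this term by $(x+(1-x))^{n-k-l}$ and summing gives

$$P(x)=\sum_{k=0}^n c_k\,x^k(1-x)^{n-k},\qquad Q(x)=\sum_{k=0}^n d_k\,x^k(1-x)^{n-k},\qquad 0\le c_k\le d_k. \tag{1}$$

The $d_k$ are determined by $Q$ and $n$. For $x\in(0,1)$, let $K$ be a random variable with distribution

$$\beta_x(k)=d_k\,x^k(1-x)^{n-k}/Q(x).$$

This distribution depends only on $x$, $n$ and the zeros of $Q$. Put $\psi_k=c_k/d_k\in[0,1]$, with $\psi_k=0$ if $d_k=0$. Then

$$f(x)=\sum_k\psi_k\,\beta_x(k),\qquad f'(x_0)=\frac{\operatorname{Cov}(\psi_K,K)}{x_0(1-x_0)}, \tag{2}$$

where the second identity follows by differentiating the first. Probabilities and moments of $K$ refer to $\beta_{x_0}$ from here on. We write $\mu$ and $\sigma^2$ for the mean and the variance of $K$.

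The role of the vertical asymptote is taken by the complex zeros of $Q$. We define the *angle* of the evidence as

$$\min\Big\{\Big|\arg\frac{s}{1-s}\Big| \;:\; Q(s)=0,\ s\ne0,1\Big\},$$

and as $\pi$ if there are no such zeros. A zero at angle $\theta$ sees the unit interval under the angle $\pi-\theta$. The angle of the evidence is positive, since $Q>0$ on $(0,1)$. It equals $\pi$ when all zeros are real, as they are in an ordinary network.

## 3 EXTENDING THE BOUNDS

### 3.1 ESTABLISHING THE BOUNDING FUNCTIONS

We fix $n$, $Q$ and $(x_0,p_0)$. By (2), the only remaining freedom lies in the numbers $\psi_k\in[0,1]$, which must have mean $p_0$. Choose $k^*$ such that $\Pr(K>k^*)\le p_0<\Pr(K\ge k^*)$, and let

$$\psi^\uparrow_k=\begin{cases}0 & k<k^*,\\[2pt] \dfrac{p_0-\Pr(K>k^*)}{\Pr(K=k^*)} & k=k^*,\\[6pt] 1 & k>k^*.\end{cases}$$

Let $\psi^\downarrow$ be defined in the same way with the order of the values of $K$ reversed. Through (2), these two threshold rules define functions $f^\uparrow$ and $f^\downarrow$ that pass through $(x_0,p_0)$.

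For $x\ge x_0$, the ratio $L(k)=\beta_x(k)/\beta_{x_0}(k)$ is non-decreasing on the support of $K$. For any $\psi$ with values in $[0,1]$ and mean $p_0$, we therefore have

$$f^\uparrow(x)-f(x)=\sum_k\beta_{x_0}(k)\,(\psi^\uparrow_k-\psi_k)\,(L(k)-L(k^*))\ \ge\ 0,$$

because the last two factors of a term never have opposite signs. The other three comparisons are symmetric. This is the Neyman–Pearson argument, and it gives the following bounds.

**Proposition 3.1** *Every sensitivity function through $(x_0,p_0)$ with denominator $Q$ and multiplicity at most $n$ satisfies $f^\downarrow\le f\le f^\uparrow$ on $[x_0,1)$ and $f^\uparrow\le f\le f^\downarrow$ on $(0,x_0]$. Its slope at $x_0$ lies between those of $f^\downarrow$ and $f^\uparrow$.*

For $n=1$ we have $\beta_{x_0}(1)=x_0(1-s)/(x_0-s)$, which is the constant $p_{CD}$ of [14]. The two functions are then the bounding hyperbolas of that paper.

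**Example 3.2** The running example of [14] has $x_0=0.1$, $p_0=0.6$ and $s=-2$, and its sensitivity value is at most about $0.95$. We keep these data but let $n=2$. From $Q(x)\propto x+2$ we get $(d_0,d_1,d_2)\propto(2,5,3)$, and

$$f^\downarrow(x)=\frac{14\,(1-x)^2}{9\,(x+2)},\qquad f^\uparrow(x)=1-\frac{28\,(1-x)^2}{27\,(x+2)}.$$

The slope at $x_0$ now ranges from about $-1.62$ to about $1.08$, although the asymptote has not moved. □

### 3.2 BOUNDING SENSITIVITY VALUES BY THE ANGLE

A variable with values in $[0,1]$ and mean $p_0$ has variance at most $p_0(1-p_0)$. The Cauchy–Schwarz inequality and (2) thus give

$$|f'(x_0)|\le\frac{\sqrt{p_0(1-p_0)}}{x_0(1-x_0)}\cdot\sigma. \tag{3}$$

We will show that, if the angle of the evidence is at least $\theta>0$, then

$$\sigma^2\ \le\ \frac{\pi}{\theta}\cdot\frac{\mu(n-\mu)}{n}\ \le\ \frac{\pi n}{4\theta}. \tag{4}$$

We may assume that $\sigma>0$. Let $G(z)=\sum_k\beta_{x_0}(k)z^k$. Factoring $Q$ shows that each non-zero root of $G$ either is negative or equals $\frac{1-x_0}{x_0}\cdot\frac{s}{1-s}$ for a zero $s$ of $Q$. Hence

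$$M(z)=zG'(z)/G(z)$$

is analytic in the sector $|\arg z|<\theta$. We have $M(1)=\mu$ and $M'(1)=\sigma^2$. For real $z>0$, the value $M(z)$ is the mean of a non-degenerate distribution on $\{0,\ldots,n\}$, so $0<M(z)<n$.

We first determine the sign of $\operatorname{Im}M$, using the reflection idea of [9]. Fix $\tau\in(0,\theta)$, and consider

$$H(z)=G(ze^{-2i\tau})/G(z)\qquad\text{for } 0\le\arg z\le\tau.$$

This rational function has no poles in the sector, and has limits of modulus 1 at zero and at infinity. On the ray $\arg z=0$ we have $|H|\le1$, because the coefficients of $G$ are non-negative. On the ray $\arg z=\tau$ we have $ze^{-2i\tau}=\bar z$, so $|H|=1$. By the maximum modulus principle, $|H|\le1$ throughout the sector. Taking $z=re^{i(\tau-\varepsilon)}$, with $r>0$ and $0<\varepsilon<\tau$, we find

$$|G(re^{i(\tau+\varepsilon)})|\le|G(re^{i(\tau-\varepsilon)})|.$$

The derivative of $\ln|G(re^{i\tau})|$ with respect to $\tau$ is therefore non-positive. This derivative equals $-\operatorname{Im}M(re^{i\tau})$. As $M$ is not constant, the open mapping theorem gives $\operatorname{Im}M>0$ for $0<\arg z<\theta$. By conjugation, $\operatorname{Im}M<0$ for $-\theta<\arg z<0$.

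The only real values that $M$ takes in the sector thus lie in $(0,n)$. It follows that

$$F(\zeta)=\frac{n-\mu}{\mu}\cdot\frac{M(\zeta^{\theta/\pi})}{n-M(\zeta^{\theta/\pi})}$$

is an analytic map of the slit plane $\mathbb C\setminus(-\infty,0]$ into itself, with $F(1)=1$. The slit plane is conformally equivalent to a disc, so the Schwarz lemma gives $|F'(1)|\le1$. Since

$$F'(1)=\frac{\theta}{\pi}\cdot\frac{n\sigma^2}{\mu(n-\mu)},$$

we have proved (4).

For large $n\theta$, the constant in (3) can be improved. Let $\Phi$ be the standard normal distribution function, and let

$$I(p)=\int_{1-p}^1\Phi^{-1}(u)\,du=\frac{1}{\sqrt{2\pi}}\,e^{-\Phi^{-1}(p)^2/2}.$$

If $\xi$ denotes the quantile function of $(K-\mu)/\sigma$, then $\operatorname{Cov}(\psi^\uparrow_K,K)=\sigma\int_{1-p_0}^1\xi(u)\,du$. Consider a sequence of instances in which $(K-\mu)/\sigma$ tends in distribution to a standard normal. The quantile functions converge pointwise to $\Phi^{-1}$ and are bounded in $L^2$, so they converge in $L^1$. Therefore

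$$\operatorname{Cov}(\psi^\uparrow_K,K)/\sigma\to I(p_0),\qquad \operatorname{Cov}(\psi^\downarrow_K,K)/\sigma\to-I(p_0). \tag{5}$$

We now use Corollary 1.5 of [9]. It states that non-negative integer variables of finite range are asymptotically normal if the roots of their generating functions satisfy $|\arg z|\ge\theta$ and if $\theta\sigma\to\infty$. A root at zero is removed by shifting the variable.

Suppose that, for some $\varepsilon>0$, a sequence of instances with $n\theta\to\infty$ had

$$|\operatorname{Cov}(\psi_K,K)|\ge(I(p_0)+\varepsilon)\sqrt{\pi n/(4\theta)}.$$

Since $\sigma\ge|\operatorname{Cov}(\psi_K,K)|$, we would have $\theta\sigma\to\infty$, and (5) would apply. Proposition 3.1 would then give $|\operatorname{Cov}(\psi_K,K)|\le(I(p_0)+o(1))\,\sigma$. Together with (4), this contradicts the supposition. We have thus established the following bound.

**Theorem 3.3** *Fix $x_0,p_0\in(0,1)$. In any network, a sensitivity function through $(x_0,p_0)$ with multiplicity at most $n$ and angle at least $\theta>0$ satisfies*

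$$|f'(x_0)|\ \le\ \frac{\sqrt{p_0(1-p_0)}}{x_0(1-x_0)}\cdot\sqrt{\frac{\pi n}{4\theta}}.$$

*As $n\theta\to\infty$, the factor $\sqrt{p_0(1-p_0)}$ can be replaced by $I(p_0)+o(1)$, uniformly over networks and evidence.*

## 4 ATTAINING THE BOUNDS

The function $f^\uparrow$ compares a count with a threshold, so one might expect that attaining it requires a number of states that grows with $n$. In this section we show that seven states suffice for every $n$.

### 4.1 CONSTRUCTING THE MODEL

Our model $\mathcal H$ has hidden variables $X_0,X_1,\ldots$ with states $1,\ldots,7$, and starts in $X_0=1$. At each time $t\ge1$, the state $X_t$ emits one of nine symbols. Tables 1 and 2 specify the model completely. The parameter under study is the probability $x$ of the transition from state 6 to state 4. The evidence is a sequence of $T$ symbols, and the output is $\Pr(X_T=1\mid e)$.

Table 1: The transitions of $\mathcal H$, with their probabilities.

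| from | to |
|---|---|
| 1 | 2 and 4, each with $1/2$ |
| 2 | 3 with $1$ |
| 3 | 1 with $1$ |
| 4 | 5 with $1$ |
| 5 | 5, 6 and 7, each with $1/3$ |
| 6 | 4 with $x$, and 7 with $1-x$ |
| 7 | 1 with $1$ |

Table 2: The observation weights. State $i$ emits a symbol with probability $w_i/16$.

| symbol | $w_1$ | $w_2$ | $w_3$ | $w_4$ | $w_5$ | $w_6$ | $w_7$ |
|---|---|---|---|---|---|---|---|
| `h` | 1 | 2 | 1 | 0 | 3 | 0 | 0 |
| `d` | 1 | 2 | 1 | 0 | 6 | 0 | 0 |
| `t` | 1 | 0 | 1 | 2 | 0 | 0 | 0 |
| `s` | 1 | 2 | 1 | 0 | 1 | 0 | 0 |
| `a` | 1 | 2 | 1 | 0 | 3 | 0 | 3 |
| `c` | 1 | 2 | 1 | 0 | 0 | 3 | 0 |
| `u` | 1 | 2 | 1 | 1 | 0 | 0 | 0 |
| `v` | 1 | 2 | 1 | 0 | 0 | 0 | 1 |
| `z` | 8 | 2 | 8 | 13 | 3 | 13 | 12 |

Without evidence, the model is well behaved. Its transition matrix $\Gamma$ is irreducible and aperiodic, and the rows of the derivative $\Gamma'$ sum to zero. Hence $\Gamma'\Gamma^j$ tends to zero geometrically in $j$. The derivative of $\Gamma^t$ equals $\sum_{j<t}\Gamma^{t-1-j}\Gamma'\Gamma^j$, so for fixed $x_0$ the sensitivity values of the prior state probabilities are bounded uniformly in time.

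To study the effect of evidence, let $\alpha_i$ be $16^t$ times the joint probability of $X_t=i$ and the first $t$ observations. Observing a further symbol with weights $w_1,\ldots,w_7$ replaces $\alpha$ by

$$\begin{aligned}
\alpha_1^{+}&=w_1(\alpha_3+\alpha_7), & \alpha_2^{+}&=w_2\,\alpha_1/2, & \alpha_3^{+}&=w_3\,\alpha_2,\\
\alpha_4^{+}&=w_4(\alpha_1/2+x\alpha_6), & \alpha_5^{+}&=w_5(\alpha_4+\alpha_5/3), & \alpha_6^{+}&=w_6\,\alpha_5/3,\\
\alpha_7^{+}&=w_7(\alpha_5/3+(1-x)\alpha_6).
\end{aligned}\tag{6}$$

We write $[r_1,r_2,r_3;g]$ for the vector $(r_1,r_2,r_3,0,g,0,0)$. We think of $r_1,r_2,r_3$ as three *registers* that circulate through states 1, 2 and 3, and of $g$ as an *accumulator*. Substitution in (6) gives the instructions of Table 3.

Table 3: The effect of seven words on $[r_1,r_2,r_3;g]$.

| instruction | word | result |
|---|---|---|
| turn | `h` | $[r_3,r_1,r_2;\ g]$ |
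| double | `dhh` | $[r_1,r_2,r_3;\ 2g]$ |
| take | `tsh` | $[0,r_2,r_3;\ r_1]$ |
| add | `hah` | $[r_1+g,r_2,r_3;\ g]$ |
| heads | `hhcush` | $[r_1,r_2,r_3;\ r_1/2+xg]$ |
| tails | `cvh` | $[r_1+(1-x)g,r_2,r_3;\ 0]$ |
| clear | `chh` | $[r_1,r_2,r_3;\ 0]$ |

For the longest word, for instance, `hhc` leads to $(r_1,r_2,r_3,0,0,g,0)$. The symbol `u` then gives $(r_3,r_1,r_2,r_1/2+xg,0,0,0)$, after which `sh` gives the listed result.

Any register can be brought into state 1 by at most two turns. We can add $\ell$ times the accumulator to it, for an integer $\ell\ge0$, by running through the binary digits of $\ell$ from the least significant one: we *add* if the digit is 1, and then *double*. We thus obtain four operations.

- To multiply a register by $\ell$, we *take* it and add $\ell$ times the accumulator to it.
- To add $\ell$ times one register to another, we *take* the first and restore it with *add*. We then turn to the second and add $\ell$ times the accumulator to it.
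- To multiply a register by $x$, we apply *take*, *heads* and *add*. Note that $r_1=0$ when *heads* is applied.
- To multiply a register by $1-x$, we apply *take* and *tails*.

The first two operations need $O(\log(\ell+2))$ observations, and the last two need $O(1)$. Each leaves the other registers unchanged. Each also starts with *take*, so the previous content of the accumulator is immaterial.

### 4.2 REALISING ALL SENSITIVITY FUNCTIONS

Consider any pair $P,Q$ of the form (1), with rational coefficients and $Q\neq0$. After scaling, we may assume that the $c_k$ and $d_k$ are integers. We name the registers $U$, $V$ and $W$, so that initially $U=1$ and $V=W=0$. For $k=0,\ldots,n$, we enter the observations that perform these steps:

1. Add $c_kU$ to $V$, and add $(d_k-c_k)U$ to $W$.
2. If $k<n$, multiply $U$ by $x$, and multiply $V$ and $W$ by $1-x$.

In round $k$ we start with $U=x^k$, and the terms added in that round are afterwards multiplied by $(1-x)^{n-k}$. At the end, therefore, $V=P$ and $W=Q-P$. We multiply $U$ by zero, *clear* the accumulator, and turn $V$ into state 1. The final vector is $[P,Q-P,0;0]$.

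To find the multiplicity, we treat $x$ and $1-x$ in (6) as independent indeterminates. Table 3 and the computation above remain valid, and the sum of the final entries is homogeneous of degree $n$. Each possible state sequence contributes to this sum a monomial with a positive coefficient, whose degree is its number of uses of the parameter. Every such sequence thus has exactly $n$ uses. We have proved our main result.

**Theorem 4.1** *Let $P$ and $Q\ne0$ be of the form (1), with rational coefficients. There is evidence $e$ for $\mathcal H$, with multiplicity $n$, such that $\Pr(X_T=1,e)=\gamma P(x)$ and $\Pr(e)=\gamma Q(x)$ for a constant $\gamma>0$. In particular, both bounding functions of Proposition 3.1 are attained in $\mathcal H$ whenever $x_0$, $p_0$ and the $d_k$ are rational.*

We now let $n$ vary. By Pólya's theorem [7, Theorem 56], a polynomial that is positive on $[0,1]$ has positive coefficients in the basis $x^k(1-x)^{n-k}$ for all large $n$. After factoring out powers of $x$ and $1-x$, we see that a polynomial that is positive on $(0,1)$ has non-negative coefficients for all large $n$. Applying this to $P$ and $Q-P$ shows that any pair with $0<P<Q$ on $(0,1)$ has the form (1).

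Next, let $x_0$ and $p_0$ be rational, and let $Q$ have rational coefficients and be positive on $[0,1]$. Let $\hat f:[0,1]\to[0,1]$ be continuous, with $\hat f(x_0)=p_0$. For small $\eta>0$, the function $(1-\eta)\hat f+\eta p_0$ is close to $\hat f$ and stays away from 0 and 1. We approximate its product with $Q$ uniformly by a polynomial $P$ with rational coefficients, and add a small rational constant to obtain $P(x_0)=p_0Q(x_0)$. For a sufficiently close approximation we have $0<P<Q$. Theorem 4.1 now gives the following.

**Corollary 4.2** *For any polynomials with rational coefficients and $0<P<Q$ on $(0,1)$, some evidence for $\mathcal H$ has $\Pr(e)\propto Q$ and $f=P/Q$. If $Q$ is positive on $[0,1]$ and $x_0,p_0$ are rational, then the sensitivity functions through $(x_0,p_0)$ with $\Pr(e)\propto Q$ are uniformly dense among all continuous functions $[0,1]\to[0,1]$ through that point.*

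For a repeated parameter, then, the three numbers $x_0$, $p_0$ and $s$ say nothing about the shape of the function, even when $\Pr(e)$ is linear in $x$.

All these functions also appear when the model generates its own observations. The symbol `h` brings any vector into the form $[r_1,r_2,r_3;g]$. Multiplying two registers by zero and clearing the accumulator then leaves $[r_1,0,0;0]$. If the evidence of Corollary 4.2 follows, we reach a multiple of $[P,Q-P,0;0]$, and the common factor cancels from $f$. The combined word has positive probability from state 3, which the chain visits infinitely often. The word therefore occurs infinitely often with probability one. Since there are only countably many pairs $P,Q$, we obtain a further corollary.

**Corollary 4.3** *Let $\mathcal H$ generate observations with any $x_0\in(0,1)$, and let $f_T$ be the sensitivity function given the first $T$ of them. With probability one, every quotient $P/Q$ of polynomials with rational coefficients and $0<P<Q$ on $(0,1)$ occurs infinitely often among $f_1,f_2,\ldots$*

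### 4.3 FORCING LARGE SENSITIVITY VALUES

We now attain Theorem 3.3 and count the observations needed to do so. We fix rational $x_0$ and $p_0$, on which all implied constants may depend. For integers $m,N\ge1$, we take $n=mN$ and

$$Q(x)\propto\big(\lambda x^m+\lambda'(1-x)^m\big)^N,$$

with one of two choices of positive integers $\lambda$ and $\lambda'$.

- In the *balanced* case, we write $x_0=i/(i+i')$ with positive integers $i,i'$, and put $\lambda=(i')^m$ and $\lambda'=i^m$.
- In the *constant* case, we put $m=\lambda=\lambda'=1$, so that $Q$ does not depend on $x$.

The zeros of $Q$ are the solutions of $(s/(1-s))^m=-\lambda'/\lambda$, so the angle is $\theta=\pi/m$. The variable $K/m$ is binomial with $N$ trials. Its success probability is $1/2$ in the balanced case and $x_0$ in the constant case. In the balanced case we have $\sigma^2=m^2N/4=\pi n/(4\theta)$, so (4) holds with equality.

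Entering the coefficients of $f^\uparrow$ digit by digit would take a number of observations that is quadratic in $N$. Instead, we enter the ratios between consecutive binomial coefficients. For $j=0,\ldots,N$, we perform these steps:

1. Add $\psi^\uparrow_{mj}U$ to $V$, and add $(1-\psi^\uparrow_{mj})U$ to $W$.
2. If $j<N$, multiply $U$ by $(N-j)\,\lambda x^m$, and multiply $V$ and $W$ by $(j+1)\,\lambda'(1-x)^m$.

The amount that is distributed over $V$ and $W$ in round $j$ ends up as

$$\frac{N!}{(N-j)!}(\lambda x^m)^j\cdot\frac{N!}{j!}\big(\lambda'(1-x)^m\big)^{N-j}=N!\binom Nj(\lambda x^m)^j\big(\lambda'(1-x)^m\big)^{N-j}.$$

Finishing as in Section 4.2, we obtain $\Pr(e)\propto Q$ and $f=f^\uparrow$, with multiplicity $mN$.

In at most one round, $\psi^\uparrow_{mj}$ is a proper fraction. Its denominator $D$ has $O(N)$ digits, since all binomial probabilities involved have a common denominator with $O(N)$ digits. In that round we first multiply $V$ and $W$ by $D$. We then add the integer multiples $D\psi^\uparrow_{mj}U$ and $D(1-\psi^\uparrow_{mj})U$, and multiply $U$ by $D$. This scales all registers by $D$ and takes $O(N)$ observations. Apart from this, each round takes $O(m+\log N)$ observations.

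Finally, let $\kappa_N=\operatorname{Cov}(\psi^\uparrow_K,K)/\sigma$. This number is positive and does not depend on $m$. By the central limit theorem for the binomial distribution and (5), it tends to $I(p_0)$ in both cases. Substituting in (2) gives the following lower bounds.

**Theorem 4.4** *Fix rational $x_0,p_0\in(0,1)$.*

*(a) For all $m,N\ge1$, the model $\mathcal H$ has evidence of length $O(N(m+\log N))$, with multiplicity $n=mN$ and angle $\theta=\pi/m$, for which $f(x_0)=p_0$ and*

$$f'(x_0)=\frac{\kappa_N}{x_0(1-x_0)}\cdot\sqrt{\frac{\pi n}{4\theta}},\qquad\text{where } \kappa_N>0 \text{ and } \kappa_N\to I(p_0).$$

*The leading constant in Theorem 3.3 is therefore optimal at every angle $\pi/m$.*

*(b) For all $N\ge2$, the model has evidence of length $O(N\log N)$ whose probability does not depend on $x$, and for which $f(x_0)=p_0$ and*

$$f'(x_0)=(I(p_0)+o(1))\sqrt{\frac{N}{x_0(1-x_0)}}.$$

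To express this in terms of the horizon, let $T$ be large and let $m$ be at most a sufficiently small constant times $T$. We choose $N$ proportional to $T/(m+\log T)$, and note that the $\kappa_N$ are bounded away from zero. With at most $T$ observations and angle $\pi/m$, the model then reaches a sensitivity value of

$$\Omega\Big(m\sqrt{T/(m+\log T)}\Big).$$

Theorem 3.3 gives an upper bound of $O(\sqrt{mT})$ for every dynamic network with $T$ steps. The two agree up to a constant factor when $m\ge\log T$, and up to a factor $O(\sqrt{\log T})$ otherwise. In particular, evidence of constant probability can yield a sensitivity value of $\Omega(\sqrt{T/\log T})$.

The logarithm disappears if the number of observation symbols may grow with $T$. For each $\ell\le N$, we add a symbol with the weights of `h` except that $w_5=3\ell$, and we adjust the normalising constant and the weights of `z`. Multiplication by $N-j$ or $j+1$ then takes $O(1)$ observations, so the evidence has length $O(mN)$. The model still has seven hidden states.

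**Example 4.5** Let $x_0=p_0=0.5$, and suppose that $\Pr(e)$ does not depend on $x$. For a parameter that is used once, the sensitivity function is linear and the sensitivity value is at most 1. In $\mathcal H$, the evidence of Theorem 4.4(b) with $N=101$ gives

$$f(x)=\sum_{j=51}^{101}\binom{101}{j}x^j(1-x)^{101-j},\qquad f'(0.5)\approx8.04.$$

By Proposition 3.1, no network with these data and multiplicity 101 has a larger sensitivity value. Theorem 3.3 gives the bound $10.05$, and its asymptotic form gives the estimate $8.02$. □

## 5 CONCLUSIONS

For a parameter that is used repeatedly, an evidence-dependent bound needs more than the zeros of the probability of the evidence. Without further information, a single seven-state model produces sensitivity functions of essentially every shape. Adding the multiplicity of the parameter restores bounding functions of the kind found in [14], together with a bound of order $\sqrt{n/\theta}$ on the sensitivity value. For rational data, the same model attains the bounding functions exactly, and it attains the leading constant at the angles $\pi/m$. Restricting attention to time-invariant models with an ergodic hidden chain of seven states therefore cannot improve these bounds.

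Our lower bounds concern the worst case. The model has zeros in its tables, and although every one of our rational functions appears in almost every run, the waiting times may be very long. Better bounds may well hold for most evidence at a given horizon. We also have not settled whether a fixed model with finitely many symbols can reach a sensitivity value of order $\sqrt T$ with evidence of constant probability, or how few states a universal model can have.
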